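\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof for Matrix Completion with Sparse Noisy Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jafarov stated a bound on the number of adaptive observations needed to find the randomly corrupted rows of a low-rank matrix and to recover all other rows. We give a short, self-contained analysis of that algorithm, based on one property of Gaussian elimination: each row of the residual either lies in the clean row space or has no zero outside the pivot columns. The theorem is false as printed, so we prove a corrected statement and show why each correction is needed. With a small change in the sampling, the proof becomes shorter still and gives a better bound.
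\end{abstract}

\section{Introduction}

Noisy matrix completion asks for a low-rank matrix $M$, given a few entries of
\[
N=M+\Delta .
\]
What can be recovered depends on the noise $\Delta$. A small perturbation of every entry permits only an approximation. When the noise is random and confined to a few columns or rows, one can hope to locate them and to recover the rest exactly.

Passive algorithms receive their sample in advance \cite{CR}, while adaptive algorithms choose each query from the earlier answers \cite{KS}. Balcan and Zhang \cite{BZ} treated noisy columns adaptively. Ramazanli and P\'oczos \cite{RP} bounded the cost of noiseless completion in terms of the sparsity numbers $\psi(U)$ and $\psi(V)$ of the column and row spaces. Jafarov \cite{J} carried their algorithm over to noisy rows. For an $n_1\times n_2$ matrix with $s$ noisy rows and clean part of rank $r$, the main theorem of \cite{J} claims success with probability $1-2\epsilon$ within
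\[
B=(n_1+n_2-s)s+\frac{4n_1n_2}{\psi(U)\psi(V)}\Big(r+2+\log\frac1\epsilon\Big)+2n_1\Big(s+2+\log\frac1\epsilon\Big)
\]
observations. This claim is false as it stands. Proposition~\ref{prop} shows that it needs three corrections.
\begin{enumerate}
\item[(a)] The first term omits the clean rows and columns that the algorithm reads in full, and no algorithm attains $B$ on all inputs. We write $B^*$ for $B$ with its first term replaced by $(n_1+n_2-r-s)(r+s)$.
\item[(b)] The stopping rule cannot use only $n_1,n_2,\epsilon$, as it does in \cite{J}. We make the stopping threshold an input, as it is in \cite{RP}.
\item[(c)] On wide matrices, sweeping through the columns costs a further term of order $n_2$.
\end{enumerate}
Theorem~\ref{main} is the theorem of \cite{J} with these corrections. It has the same sampling, the same success probability and the bound $B^*+4\max(n_2-n_1,0)$. Theorem~\ref{variant} changes the sampling. It stays below $B^*$ for every shape, fails with probability at most $\epsilon$, and needs to know only the product $\psi(U)\psi(V)$.

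The argument in \cite{J} imports a detection lemma and a waiting-time bound from \cite{RP}. The analysis in \cite{RP} attaches a process to every column, compares the run with an auxiliary process, and ends in a counting argument. The shortest version we know, due to Ramazanli \cite{R}, still quotes its lemmas. Those lemmas concern noiseless matrices, and \cite{J} neither derives the factor $\psi(V)$ under noise nor analyses the stopping rule. Here Lemma~\ref{residual} deals with the noise and both sparsity numbers at once. The probability then reduces to a union bound and Markov's inequality.

Several ingredients are borrowed. The test for noisy rows is that of \cite{J}. Counting the columns that remain unexplained, in Step~2 of Theorem~\ref{main}, is the active-column idea of \cite{RP,R}. The residual is the one used in cross approximation \cite{Beb}, and we count its nonzero entries as one does for a product code \cite{E}. Lemma~\ref{trials} is a standard inequality of Freedman's type \cite{F}, which we prove in full. Its use in Theorem~\ref{variant} follows the conversion of mistake bounds into sample bounds \cite{L,SG}.

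\section{Preliminaries}

Let $N$ be a real $n_1\times n_2$ matrix and let $\Omega\subseteq[n_1]$ be a fixed set of $s$ \emph{noisy} rows. The other rows are \emph{clean}. They form a fixed matrix of rank $r\ge1$, with column space $U$ and row space $V$.\footnote{The statement in \cite{J} interchanges the names of the two spaces. We follow the discussion preceding it, where the hypothesis $\psi(U)>1$ is placed on the column space. We read the undefined $n$ in its bound as $n_2$, in agreement with \cite{RP}. The counterexamples below apply under either naming of the spaces.} We put $k=r+s$ and assume $k\le n_2$. The rank conditions in \cite{J} require this too: otherwise deleting a noisy row does not lower the rank.

The noise is \emph{non-degenerate}: the noisy rows of $N$ are independent, and each lies in any fixed proper subspace with probability zero. Adding independent atomless noise to their entries is an example. We use only the following consequence, which holds with probability one.
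\begin{quote}
\textbf{(G)} If a submatrix of $N$ has no more rows than columns and its clean rows are linearly independent, then all its rows are linearly independent.
\end{quote}
To see this, add the noisy rows of the submatrix one at a time. Each almost surely avoids the proper subspace spanned by the earlier rows, and there are finitely many submatrices. From now on we fix $N$ satisfying (G), so that $\operatorname{rank}N=k$.

The \emph{sparsity number} $\psi(\mathcal X)$ of a subspace is the least number of nonzero coordinates in a nonzero vector of $\mathcal X$. For $0<\epsilon<1/2$ we abbreviate
\[
a=\psi(U),\qquad b=\psi(V),\qquad L=\log(1/\epsilon),\qquad q=n_2-k+1,
\]
with the natural logarithm. The submatrix on rows $R$ and columns $C$ is $N_{R:C}$, and an omitted set means all indices. We write $R+i$ for $R\cup\{i\}$. An entry that is used several times counts as one observation.

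When $N_{R:C}$ is invertible, its \emph{residual} is
\[
S=N-N_{:C}\,N_{R:C}^{-1}\,N_{R:}\,,
\]
with $S=N$ if $R=C=\emptyset$. The rows in $R$ are independent, so at most $r$ of them are clean. We recall two facts of Gaussian elimination.
\begin{enumerate}
\item[\textbf{(S1)}] $S$ vanishes on the rows $R$ and the columns $C$. For $i\notin R$ and $j\notin C$, Schur's formula gives $\det N_{R+i:C+j}=\pm S_{ij}\det N_{R:C}$.
\item[\textbf{(S2)}] $S_{:j}=0$ exactly when $N_{:j}$ lies in the column space of $N_{:C}$. Thus a zero column of $S$ stays zero as $R$ and $C$ grow, and $S=0$ exactly when $|C|=k$.
\end{enumerate}

\section{Main Results}

As in \cite{J}, we assume throughout that $\psi(U)>1$. The algorithm grows an invertible submatrix $N_{R:C}$. To \emph{probe} $(i,j)$ means to observe $N_{ij}$ and compute $S_{ij}$. If $S_{ij}\ne0$, the probe \emph{succeeds}: we add $i$ to $R$ and $j$ to $C$, and observe that row and column in full. By (S1), this is the invertibility test of \cite{J}.

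\medskip
\noindent\textbf{Algorithm 1} (from \cite{J}, with the threshold $\eta$ as an input).
\begin{algorithmic}[1]
\STATE $R\leftarrow\emptyset$, $C\leftarrow\emptyset$, $\zeta\leftarrow0$
\WHILE{$\zeta<\eta$}
\STATE $\zeta\leftarrow\zeta+1$
\FOR{$j=1,\dots,n_2$}
\STATE probe $(i,j)$ for a uniformly random $i\in[n_1]$; on success, $\zeta\leftarrow0$
\ENDFOR
\ENDWHILE
\STATE declare a row noisy if deleting it lowers the rank of $N_{:C}$
\STATE return the other rows of $N_{:C}N_{R:C}^{-1}N_{R:}$
\end{algorithmic}
\medskip
We call one pass through the columns a \emph{sweep}.

\emph{The output is correct whenever $S=0$.} In that case the product in the last line is $N$, and the rows of $N_{:C}$ satisfy the same linear relations as the rows of $N$. Deleting a noisy row leaves rank at most $r+s-1$. If deleting a clean row $i$ lowered the rank, then $Nx=e_i$ for some $x$, and $U$ would contain a vector with a single nonzero coordinate. This is excluded by $\psi(U)>1$.

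It remains to see how soon $S$ vanishes. The first lemma says that a nonzero residual is easy to hit.

\begin{lemma}\label{residual}
\textup{(i)} If $i\in\Omega\setminus R$, then $S_{ij}\ne0$ for every $j\notin C$.

\noindent\textup{(ii)} If $\Omega\subseteq R$ and $S\neq0$, then $S$ has at least $\min(b,n_2-|C|)$ nonzero columns, and every nonzero column has at least $a$ nonzero entries.
\end{lemma}

\begin{proof}
The clean rows of $N_{R:C}$ are independent. Let $i\notin R$, and suppose first that the clean rows of $N_{R+i:C}$ are still independent, as they are when $i$ is noisy. Then (G) makes $N_{R+i:C+j}$ invertible for every $j\notin C$, so $S_{i:}$ has no zero outside $C$. This proves (i).

Otherwise $i$ is clean and $N_{i:C}=yN_{R:C}$ for a row vector $y$ supported on clean rows. Then $S_{i:}=N_{i:}-yN_{R:}$ lies in $V$. In either case, a nonzero row of $S$ has at least $\min(b,n_2-|C|)$ nonzero entries, which gives that many nonzero columns. Finally, each column of $S$ is a combination of columns of $N$, so its clean part lies in $U$. If $\Omega\subseteq R$, its noisy part is zero, and (ii) follows.
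\end{proof}

\begin{lemma}\label{trials}
Consider a bounded number of trials, where the past determines whether another trial is made. Let $X$ be the number of successes, and let $H$ be the sum over the trials of the conditional probability of success given the past. Then $\Pr[H\ge2(X+L)]\le\epsilon$.
\end{lemma}

\begin{proof}
A trial with conditional success probability $h$ multiplies the running value of $2^{-X}e^{H/2}$ by a factor of conditional mean $(1-h/2)e^{h/2}\le1$. So the final value has mean at most $1$. It is at least $e^L=1/\epsilon$ when $H\ge2(X+L)$, and Markov's inequality applies.
\end{proof}

\begin{theorem}\label{main}
Let $\eta_0=\eta_1+\eta_2$, where
\[
\eta_1=\Big\lceil\frac{n_1(s+L)}{q}\Big\rceil,\qquad
\eta_2=\Big\lceil\frac{2n_1(r+L)}{a\min(b,q)}\Big\rceil .
\]
For every integer $\eta\ge\eta_0$, with probability at least $1-2\epsilon$, Algorithm~1 identifies the noisy rows and recovers all clean rows using at most $(n_1+n_2-k)k+(\eta_0+\eta)(n_2-k)$ observations. For $\eta=\eta_0$ this is at most
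\[
(n_1+n_2-k)k+\frac{4n_1n_2}{ab}(r+L)+2n_1(s+L)+4n_2\ \le\ B^*+4\max(n_2-n_1,0).
\]
\end{theorem}

\begin{proof}
The algorithm always makes at least $\eta_0$ sweeps. While $S\ne0$ we have $|C|<k$, so at least $q$ columns lie outside $C$.

\emph{Step 1: the noisy rows.} Fix $i\in\Omega$. A probe in a column outside the current $C$ draws row $i$ with probability $1/n_1$, and after such a draw $i\in R$ by Lemma~\ref{residual}(i). Each sweep that ends with $i\notin R$ contains at least $q$ such probes. Hence $i\notin R$ after $\eta_1$ sweeps with probability at most $(1-1/n_1)^{q\eta_1}\le e^{-s}\epsilon$. By the union bound, $\Omega\subseteq R$ at that time except with probability at most $\epsilon$.

\emph{Step 2: the clean rows.} Condition on any outcome of the first $\eta_1$ sweeps with $\Omega\subseteq R$, and apply Lemma~\ref{trials} to the probes of the next $\eta_2$ sweeps. Each success adds a clean row to $R$, so $X\le r$. Suppose that $S\neq0$ at the end. By Lemma~\ref{residual}(ii) it has at least $\min(b,q)$ nonzero columns, and by (S2) these were nonzero all along. By the same lemma, every probe in one of them had success probability at least $a/n_1$. Therefore
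\[
H\ \ge\ \eta_2\min(b,q)\,\frac a{n_1}\ \ge\ 2(X+L),
\]
an event of probability at most $\epsilon$.

\emph{Step 3: the count.} With probability at least $1-2\epsilon$ we thus have $S=0$ after $\eta_0$ sweeps. The algorithm then stops within $\eta$ further sweeps, and its output is correct. The selected rows and columns contain $(n_1+n_2-k)k$ entries. Each sweep observes at most $n_2-k$ others, one in each column that is never selected. Finally, $n_2-k\le q$ and $(n_2-k)/\min(b,q)\le n_2/b$, so
\[
\eta_0(n_2-k)\le n_1(s+L)+\frac{2n_1n_2}{ab}(r+L)+2n_2. \qedhere
\]
\end{proof}

Lemma~\ref{residual}(i) also shows that no randomness is needed to collect the noisy rows. After that the algorithm can count its clean successes, and so decide when to stop without knowing $r$ or $s$.

\medskip
\noindent\textbf{Algorithm 2} (input: a number $w$ with $0<w\le ab$). Start with $R=C=\emptyset$, and put $p=w/(n_1n_2)$. Stop probing at once if $C=[n_2]$.
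\begin{enumerate}
\item For $i=1,\dots,n_1$, probe $(i,j)$, where $j$ is the first column outside $C$.
\item Probe uniformly random pairs $(i,j)$ with $j\notin C$, until the numbers $t$ of probes and $X$ of successes in this stage satisfy $pt\ge2(X+L)$.
\end{enumerate}
Produce the output as in Algorithm~1.

\begin{theorem}\label{variant}
With probability at least $1-\epsilon$, Algorithm~2 identifies the noisy rows and recovers all clean rows. It never uses more than
\[
(n_1+n_2-k)k+\frac{2n_1n_2}{w}(r+L)+n_1+1
\]
observations. This is at most $B^*$ whenever $w\ge ab/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{residual}(i), the first stage ends with $\Omega\subseteq R$. Hence $X\le r$ and $t\le2(r+L)/p+1$, which gives the count. While $S\ne0$, Lemma~\ref{residual}(ii) shows that a probe of the second stage succeeds with probability at least
\[
\frac{a\min(b,n_2-|C|)}{n_1(n_2-|C|)}\ \ge\ \frac{ab}{n_1n_2}\ \ge\ p.
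\]
So stopping with $S\ne0$ implies $H\ge pt\ge2(X+L)$. By Lemma~\ref{trials}, this has probability at most $\epsilon$.
\end{proof}

If $w=ab\le\min(n_1,n_2)$, Algorithm~2 even meets the printed bound $B$, because then $B^*-B\le r(n_1+n_2)\le 2rn_1n_2/(ab)$. We finish by showing that the corrections cannot be dropped in general. The proofs above do not depend on this.

\begin{proposition}\label{prop}
Fix $\epsilon<1/4$. Say that an algorithm attains a bound if, on every instance, with probability at least $1-2\epsilon$ it is correct and stays within that many observations.
\begin{enumerate}
\item[\textup{(a)}] No algorithm attains $B$, even if it is given $r,s,a,b$.
\item[\textup{(b)}] No algorithm given only $n_1,n_2,\epsilon$ attains a constant multiple of $B^*$.
\item[\textup{(c)}] Algorithm~1 does not attain $B^*$, however $\eta>0$ is chosen.
\end{enumerate}
\end{proposition}

\begin{proof}
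All the examples have $\Omega=\emptyset$ and $a,b\ge2$.

(a) Fix $r>2(2+L)$ and let $n_1=n_2=n$ be large. Take $N=PQ$, where $P$ is an $n\times r$ Vandermonde matrix with distinct nodes and $Q$ is an $r\times n$ standard Gaussian matrix. Almost surely $a=b=n-r+1$, so $B=2(2+L)n+O(1)<rn$. Given the algorithm's coins and observations, $Q$ is a Gaussian matrix conditioned on the observed linear equations. After fewer than $rn$ observations, some column of $Q$ is subject to fewer than $r$ equations, so its conditional law has no atoms. Since $P$ is injective, the output is then correct with probability zero. Averaging over $Q$ gives a fixed instance on which the algorithm does not succeed within $B$ observations.

(b) Let $n$ be large and even. The $n\times n$ all-ones matrix has $B^*=O(n)$, so with probability at least $1-2\epsilon$ the algorithm returns it after $O(n)$ observations. Partition the matrix into $n^2/4$ blocks of size $2\times2$. By averaging, for some block the algorithm returns the all-ones matrix without looking at that block with probability at least $1-2\epsilon-O(1/n)>2\epsilon$. Change the entries of this block to $2$. The new matrix has $r=a=b=2$, and the algorithm errs on it with probability greater than $2\epsilon$.

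(c) The $2\times n_2$ all-ones matrix has $B^*=n_2+O(1)$. The first probe succeeds, and its row is read in full. Each remaining probe of the first sweep independently falls in the other row with probability $1/2$. So, with probability tending to one as $n_2\to\infty$, at least $1.4\,n_2$ entries are observed.
\end{proof}

\begin{thebibliography}{99}
\bibitem{F} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability} 1:910--925, 1973.
\end{thebibliography}

\end{document}
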